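# Short Proofs of Minimax Optimality and Asymptotic Normality in Spillover Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Borusyak, Hull, and Munro (2026): partially whitening a recentered spillover treatment yields the instrument with the smallest worst-case approximate variance. The proof exhibits a saddle point, using one completed square and one application of the scalar Jensen inequality. It covers every design, every exposure matrix, and every Schatten exponent $p\in[1,\infty]$, and it quotes no matrix inequality. We also give a short proof of their central limit theorem, in which a single cumulant bound handles both the numerator and the denominator of the estimator.

## 1 Introduction

In a spillover experiment, the researcher knows how treatment exposures are correlated across units, because she chose the randomization. She knows much less about how the errors are correlated. Borusyak, Hull, and Munro (2026, henceforth BHM) ask which instrumental variable (IV) she should use if all she will assume is a bound on the Schatten $p$-norm of the errors' second-moment matrix. Their main result, Theorem 1, gives a closed-form answer: multiply the recentered exposure by its covariance matrix raised to the power $-1/(p+1)$. Their theory of optimal design rests on this result. Their Theorem 2 shows that the estimator is asymptotically normal under a feasible design.

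This paper gives simpler proofs of both theorems, with no added assumptions.

BHM prove Theorem 1 by solving the minimax problem from the inside out. They compute the worst-case variance of an arbitrary instrument by Schatten-norm duality, constructing a maximizer separately for $p=1$, $1<p<\infty$, and $p=\infty$. They reduce to linear instruments by a projection and the monotonicity of Schatten norms. They then minimize over matrices using the noncommutative Hölder inequality, with a second pair of conjugate exponents.

Our proof carries out neither optimization. It tests one error distribution against all instruments, and one instrument against all error distributions. The first test reduces to the fact that a square is nonnegative. The second reduces to the fact that a mean is at most the corresponding $p$th power mean. Each takes one displayed inequality, and the only tool from linear algebra is the spectral theorem.

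For Theorem 2, BHM treat the numerator with the Berry–Esseen theorem of Chen and Shao (2004) for locally dependent sums. They treat the denominator with a separate combinatorial lemma on quadratic forms. We replace both with one observation: a joint cumulant of the assignments vanishes unless its indices are connected. The only limit theorem we then need for the numerator is the method of moments.

Our arguments draw on three literatures. The closest work is on efficient recentered instruments (Borusyak and Hull, 2023, 2026). Borusyak and Hull (2026, Lemma 2) established the case $p=\infty$ of Theorem 1. Our lower bound is the classical optimality argument for generalized least squares (Aitken, 1935). BHM themselves find the least favorable matrix that we use. In their Appendix C.8 they derive the same lower bound from it by Cauchy–Schwarz, and combine that bound with Theorem 1 to study adaptive instruments. Our point is that this bound can come first. It makes the projection and the matrix optimization unnecessary, and what remains is a scalar inequality.

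Second, proving minimaxity through a least favorable distribution goes back to Wald (1950). Verdú and Poor (1984) and Kim and Boyd (2008) develop this approach for signal-to-noise ratios with an uncertain noise covariance. We need none of their general theorems, since the saddle point here is explicit. Our upper bound is a special case of the trace Hölder inequality, which we prove directly by the familiar device of averaging over squared inner products of eigenvectors (see Carlen, 2010).

Third, the cumulant approach to dependency graphs is due to Janson (1988), and summable cumulants are a standard way to control linear and quadratic statistics in time series (Brillinger, 1975). Döring, Jansen, and Schubert (2022) survey these methods. Stein's method gives sharper, quantitative bounds (Chen and Shao, 2004; Janisch, 2026), at a cost that Theorem 2 does not require.

Section 2 states the minimax theorem and explains the argument. Section 3 does the same for the central limit theorem, and Section 4 concludes. Appendix A contains the complete proofs.

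## 2 Theory

### 2.1 Setting

A vector of shocks $g\in\{0,1\}^K$ is drawn from a distribution $\delta$, called the design. Outcomes $y\in\mathbb R^N$ satisfy

$$
y=\beta x+\varepsilon,\qquad x=Wg,
$$

where $W$ is a known $N\times K$ matrix. The error vector $\varepsilon$ is independent of $g$ and has distribution $\mathcal E$. It need not have mean zero.

Let $\mathcal Z_\delta$ be the set of recentered instruments, meaning all functions $z:\{0,1\}^K\to\mathbb R^N$, linear or not, with $\mathbb E_\delta[z(g)]=0$. Each gives an estimator $\hat\beta[z]=z'y/z'x$, whose approximate variance is defined as

$$
\mathcal V_{\delta,\mathcal E}[z]=\frac{\operatorname{Var}_{\delta,\mathcal E}[z'\varepsilon]}{\mathbb E_\delta[z'x]^2},
$$

or as $\infty$ if the denominator is zero. For $p\in[1,\infty]$ and $\sigma>0$, the admissible error distributions are

$$
\mathcal F_p(\sigma)=\left\{\mathcal E:\ \big\|\mathbb E_{\mathcal E}[\varepsilon\varepsilon']\big\|_p\le N^{1/p}\sigma^2\right\}.
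$$

Here the Schatten norm $\|A\|_p$ of a positive semidefinite matrix $A$ is the $\ell^p$ norm of its eigenvalues.

We use two conventions. For real $t$, the matrix $A^t$ is obtained by raising the positive eigenvalues of $A$ to the power $t$ and leaving zero eigenvalues at zero. Negative powers are thus powers of the pseudoinverse. At $p=\infty$, exponents such as $1/p$ and $p/(p+1)$ take their limiting values.

### 2.2 Optimal Design and Instrument

**Optimal Instrument.** Given a design, define

$$
\tilde x_\delta=x-\mathbb E_\delta[x],\qquad S_\delta=\operatorname{Var}_\delta[x],\qquad T_\delta=\operatorname{tr}\big(S_\delta^{p/(p+1)}\big).
$$

**Theorem 1** (BHM, Theorem 1). *Let $p\in[1,\infty]$ and $\sigma>0$, and let $\delta$ be any design with $S_\delta\ne0$. Then every nonzero multiple of*

$$
z^*_\delta=S_\delta^{-1/(p+1)}\tilde x_\delta
$$

*minimizes $\max_{\mathcal E\in\mathcal F_p(\sigma)}\mathcal V_{\delta,\mathcal E}[z]$ over $z\in\mathcal Z_\delta$. The minimum equals*

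$$
V^*_\delta=N^{1/p}\sigma^2\,T_\delta^{-(p+1)/p}.
$$

Appendix A.1 proves this by showing that the error distribution

$$
\mathcal E^*=\mathcal N(0,\Omega^*),\qquad \Omega^*=N^{1/p}\sigma^2\,T_\delta^{-1/p}S_\delta^{1/(p+1)},
$$

belongs to $\mathcal F_p(\sigma)$ and satisfies

$$
\mathcal V_{\delta,\mathcal E}[z^*_\delta]\ \le\ V^*_\delta\ \le\ \mathcal V_{\delta,\mathcal E^*}[z]
\qquad\text{for all }\mathcal E\in\mathcal F_p(\sigma),\ z\in\mathcal Z_\delta. \tag{1}
$$

For intuition about the exponent, take $1<p<\infty$ and consider a principal component of the exposure with variance $s$. Suppose nature places error variance $\omega$ on this component. Generalized least squares divides the component by $\omega$, giving an instrument with variance $s/\omega^2$. That is nature's marginal gain from raising $\omega$, while its marginal cost under the Schatten constraint is proportional to $\omega^{p-1}$. Nature has no reason to reallocate variance when $s/\omega^2\propto\omega^{p-1}$ across components, that is, when $\omega\propto s^{1/(p+1)}$.

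**Optimal Design.** Since $V^*_\delta$ decreases in $T_\delta$, the choice of design follows.

**Proposition 1** (BHM, Proposition 1). *If $\delta^*$ maximizes $T_\delta$ and $T_{\delta^*}>0$, then $(\delta^*,z^*_{\delta^*})$ minimizes the worst-case approximate variance over all designs and recentered instruments.*

### 2.3 Extensions

Two of BHM's extensions need no further work. The proof of (1) never uses the form $x=Wg$, so it covers the nonlinear exposures of their Appendix B.9. Also, the right inequality in (1) uses the same $\mathcal E^*$ for every instrument. Choosing the instrument after learning $\mathcal E$ therefore cannot lower the worst case, which is the conclusion of their Appendix B.13.

## 3 Feasible Designs and Inference

BHM implement their designs by Gaussian rounding (Goemans and Williamson, 1995; Thiyageswaran et al., 2026). Fix $p$ and consider a sequence of experiments indexed by $K\to\infty$, in which both $W$ and $\varepsilon$ may be random. Let $\Sigma^*$ be a positive semidefinite $K\times K$ matrix, determined by $W$, whose diagonal entries equal $1/4$. Conditionally on $(W,\varepsilon)$, draw $\xi\sim\mathcal N(0,\Sigma^*)$ and set $g_k=\mathbf 1[\xi_k\ge0]$. BHM take $\Sigma^*$ to solve a relaxed design problem, but we will not need that property.

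Write

$$
\tilde g=g-\tfrac12\mathbf 1,\qquad \Sigma=\operatorname{Var}[g\mid W],\qquad S=W\Sigma W'.
$$

The instrument of Theorem 1 is $z^*=S^{-1/(p+1)}W\tilde g$. Let $\hat\beta=\hat\beta[z^*]$, defined arbitrarily when $z^{*\prime}x=0$. The following conditions are those of BHM.

**Assumption 1.** *For some constants $\bar d,\bar\lambda,\underline\lambda,h^*,v^*\in(0,\infty)$, conditions (a)–(b) hold with probability tending to one and the limits in (c)–(e) hold in probability:*

*(a) each row of $\Sigma^*$ has at most $\bar d$ nonzero entries, and $\lambda_{\max}(W'W)\le\bar\lambda$;*

*(b) every positive eigenvalue of $S$ exceeds $\underline\lambda$;*

*(c) $h_K=K^{-1}\operatorname{tr}(S^{p/(p+1)})\to h^*$;*

*(d) $v_K=K^{-1}\varepsilon'S^{(p-1)/(p+1)}\varepsilon\to v^*$;*

*(e) $\rho_K=K^{-3/2}\sum_k|b_k|^3\to0$, where $b=W'S^{-1/(p+1)}\varepsilon$.*

**Theorem 2** (BHM, Theorem 2). *Under Assumption 1,*

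$$
\sqrt K(\hat\beta-\beta)\Rightarrow\mathcal N\big(0,\ v^*/h^{*2}\big).
$$

The estimation error is a linear form in $\tilde g$ divided by a quadratic polynomial in $\tilde g$. Sparsity of $\Sigma^*$ implies that each shock enters only a bounded number of nonzero joint cumulants of any given order. Orders two and four then show that the denominator concentrates, while orders three and higher show that the numerator is asymptotically normal. Appendix A.3 gives the details.

## 4 Conclusion

Partial whitening is minimax because it is generalized least squares for a particular error distribution, and no admissible distribution is worse for it. Checking these two facts directly proves BHM's main theorem in a few lines, and their limit theorem follows from one cumulant bound. The original arguments do yield two by-products that ours bypass: the worst-case variance of suboptimal instruments, and a rate of normal approximation for the numerator. Neither is part of either theorem.

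## References

Aitken, A. C. (1935). "On Least Squares and Linear Combination of Observations." *Proceedings of the Royal Society of Edinburgh* 55, 42–48.

Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley.

Borusyak, K., and P. Hull (2023). "Nonrandom Exposure to Exogenous Shocks." *Econometrica* 91, 2155–2185.

Borusyak, K., and P. Hull (2026). "Optimal Formula Instruments." cemmap Working Paper CWP03/26.

Borusyak, K., P. Hull, and E. Munro (2026). "Robust Signal Maximization in Spillover Experiments." arXiv:2607.18601, version of November 2026.

Brillinger, D. R. (1975). *Time Series: Data Analysis and Theory*. Holt, Rinehart and Winston.

Carlen, E. (2010). "Trace Inequalities and Quantum Entropy: An Introductory Course." *Contemporary Mathematics* 529, 73–140.

Chen, L. H. Y., and Q.-M. Shao (2004). "Normal Approximation under Local Dependence." *Annals of Probability* 32, 1985–2028.

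Döring, H., S. Jansen, and K. Schubert (2022). "The Method of Cumulants for the Normal Approximation." *Probability Surveys* 19, 185–270.

Goemans, M. X., and D. P. Williamson (1995). "Improved Approximation Algorithms for Maximum Cut and Satisfiability Problems Using Semidefinite Programming." *Journal of the ACM* 42, 1115–1145.

Janisch, M. (2026). "A Truncated-Moment Berry–Esseen Bound for Dependency Graphs." arXiv:2611.36519.

Janson, S. (1988). "Normal Convergence by Higher Semiinvariants with Applications to Sums of Dependent Random Variables and Random Graphs." *Annals of Probability* 16, 305–312.

Kim, S.-J., and S. Boyd (2008). "A Minimax Theorem with Applications to Machine Learning, Signal Processing, and Finance." *SIAM Journal on Optimization* 19, 1344–1367.

Thiyageswaran, V., A. Kokot, J. Brennan, M. Meila, C. L. Yu, and M. Fazel (2026). "Optimal Design under Interference, Homophily, and Robustness Trade-offs." arXiv:2601.17145.

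Verdú, S., and H. V. Poor (1984). "On Minimax Robustness: A General Approach and Applications." *IEEE Transactions on Information Theory* 30, 328–340.

Wald, A. (1950). *Statistical Decision Functions*. Wiley.

# Appendix

## A Proofs of Main Results

### A.1 Theorem 1

The subscript $\delta$ is suppressed. Let $\Omega=\mathbb E_{\mathcal E}[\varepsilon\varepsilon']$. Any $z\in\mathcal Z$ has mean zero and is independent of $\varepsilon$, so

$$
\mathcal V_{\mathcal E}[z]=\frac{\mathbb E[z'\Omega z]}{\mathbb E[z'\tilde x]^2},
$$

which is unchanged by rescaling $z$. Multiplying $x$ by $c>0$ divides all three terms of (1) by $c^2$. Multiplying $\varepsilon$ and $\sigma$ by $c$ multiplies them by $c^2$. We may therefore choose units in which $T=1$ and $N^{1/p}\sigma^2=1$. Then $V^*=1$ and $\Omega^*=S^{1/(p+1)}$. In particular $\|\Omega^*\|_p=1$, so $\mathcal E^*$ is admissible.

Write $S=\sum_i s_iu_iu_i'$ with $s_i>0$ and orthonormal $u_i$. Factor $s_i=\omega_i\pi_i$, where $\omega_i=s_i^{1/(p+1)}$ and $\pi_i=s_i^{p/(p+1)}$. The vector $\tilde x$ lies in the range of $S$ almost surely, because $\mathbb E[(u'\tilde x)^2]=0$ whenever $Su=0$. Hence $z^*=\sum_i\omega_i^{-1}u_iu_i'\tilde x$ satisfies

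$$
\Omega^*z^*=\tilde x\ \text{ a.s.},\qquad
\mathbb E[z^{*\prime}\tilde x]=\sum_i\pi_i=1,\qquad
\mathbb E[z^*z^{*\prime}]=\sum_i\frac{\pi_i}{\omega_i}u_iu_i'. \tag{A1}
$$

**Lower bound.** Take any $z\in\mathcal Z$. If $\mathbb E[z'\tilde x]=0$, then $\mathcal V_{\mathcal E^*}[z]=\infty$. Otherwise rescale $z$ so that $\mathbb E[z'\tilde x]=1$. By (A1),

$$
0\le\mathbb E\big[(z-z^*)'\Omega^*(z-z^*)\big]
=\mathbb E[z'\Omega^*z]-2\,\mathbb E[z'\tilde x]+\mathbb E[z^{*\prime}\tilde x]
=\mathcal V_{\mathcal E^*}[z]-1.
$$

**Upper bound.** Take any admissible $\mathcal E$, and write $\Omega=\sum_{j=1}^N\lambda_je_je_j'$ in an orthonormal eigenbasis $(e_j)$. By (A1), $\mathcal V_{\mathcal E}[z^*]=\mathbb E[z^{*\prime}\Omega z^*]$ is the average of the ratios $\lambda_j/\omega_i$ with weights $\pi_i(u_i'e_j)^2$. These weights sum to one because $\sum_j(u_i'e_j)^2=1$. If $p=\infty$, then $\omega_i=1$ and $\lambda_j\le1$, so the average is at most one. If $p<\infty$, Jensen's inequality and $\pi_i=\omega_i^p$ give

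$$
\mathcal V_{\mathcal E}[z^*]^p
\le\sum_{i,j}\pi_i(u_i'e_j)^2\Big(\frac{\lambda_j}{\omega_i}\Big)^p
=\sum_j\lambda_j^p\sum_i(u_i'e_j)^2
\le\sum_j\lambda_j^p\le1.
$$

This proves (1). Every instrument thus has worst-case variance at least $V^*$, and that of $z^*$ equals $V^*$, attained at $\mathcal E^*$. $\square$

### A.2 Proposition 1

If $S_\delta=0$, every recentered instrument has $\mathbb E_\delta[z'x]=0$ and hence infinite approximate variance. For any other design, the best worst-case variance is $V^*_\delta$ by Theorem 1, and this is decreasing in $T_\delta$. $\square$

### A.3 Theorem 2

The joint cumulant $\kappa(X_1,\dots,X_r)$ of bounded random variables is the derivative $\partial^r/\partial t_1\cdots\partial t_r$ of $\log\mathbb E[\exp(\sum_jt_jX_j)]$ at zero. We use its textbook properties (Brillinger, 1975, Section 2.3):

- It is symmetric and multilinear, and for $r=2$ it is the covariance.
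- It is a polynomial in the mixed moments, and the polynomial depends only on $r$.
- It vanishes if its arguments split into two nonempty independent groups, since the logarithm then splits into a sum.

We also use the method of moments (Billingsley, 1995, Theorems 30.1–30.2), in the following form. Let $Y_K$ have mean zero and finite moments of all orders. If $\operatorname{Var}[Y_K]\to v>0$ and $\kappa_r(Y_K):=\kappa(Y_K,\dots,Y_K)\to0$ for each order $r\ge3$, then $Y_K\Rightarrow\mathcal N(0,v)$.

Until the last step, take $(W,\varepsilon)$ to be a deterministic sequence satisfying Assumption 1. Write $\kappa_{k_1\dots k_r}=\kappa(\tilde g_{k_1},\dots,\tilde g_{k_r})$.

**Lemma A1.** *For each $r\ge2$ there is a constant $C_r$, depending only on $r$ and $\bar d$, such that*

$$
\sum_{k_2,\dots,k_r}|\kappa_{k_1\dots k_r}|\le C_r\qquad\text{for every }k_1.
$$

*Proof.* Link $k$ and $l$ when $\Sigma^*_{kl}\ne0$. Each index is linked to at most $\bar d$ indices, itself included. If $\{k_1,\dots,k_r\}$ is not connected, the corresponding coordinates of the Gaussian vector $\xi$ split into two uncorrelated, hence independent, groups, and the cumulant is zero. If it is connected, each $k_j$ is one of the at most $\bar d^{\,r-1}$ indices within $r-1$ links of $k_1$. So the sum has at most $\bar d^{\,(r-1)^2}$ nonzero terms. Since $|\tilde g_k|\le1$, each term is bounded by a constant depending only on $r$. $\square$

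Set $a=b/\sqrt K$ and $B=W'S^{-1/(p+1)}W$. Whenever the denominator is nonzero,

$$
\sqrt K(\hat\beta-\beta)=\frac{K^{-1/2}z^{*\prime}\varepsilon}{K^{-1}z^{*\prime}x}
=\frac{a'\tilde g}{K^{-1}\big(\tilde g'B\tilde g+\tfrac12\tilde g'B\mathbf 1\big)}. \tag{A2}
$$

**Numerator.** The variable $a'\tilde g$ has mean zero and variance $a'\Sigma a=v_K\to v^*$. By the inequality of arithmetic and geometric means, $|a_{k_1}\cdots a_{k_r}|\le r^{-1}\sum_j|a_{k_j}|^r$. For $r\ge3$, multilinearity, symmetry, and Lemma A1 therefore give

$$
|\kappa_r(a'\tilde g)|\le\sum_{k_1,\dots,k_r}|a_{k_1}\cdots a_{k_r}|\,|\kappa_{k_1\dots k_r}|
\le C_r\sum_k|a_k|^r\le C_r\,\rho_K^{r/3}\to0.
$$

The last inequality uses $\sum_k|a_k|^3=\rho_K$ and its consequence $|a_k|\le\rho_K^{1/3}$. Hence $a'\tilde g\Rightarrow\mathcal N(0,v^*)$.

**Denominator.** Its mean is $K^{-1}\operatorname{tr}(B\Sigma)=h_K\to h^*$. By (a) and (b), the symmetric matrix $B$ has operator norm at most $L=\bar\lambda\,\underline\lambda^{-1/(p+1)}$, so also $|B_{kl}|\le L$. The operator norm of $\Sigma$ is at most its largest absolute row sum, which is at most $C_2$. For centered variables, the moment formula for the fourth cumulant reads

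$$
\operatorname{Cov}[\tilde g_k\tilde g_l,\ \tilde g_m\tilde g_n]=\Sigma_{km}\Sigma_{ln}+\Sigma_{kn}\Sigma_{lm}+\kappa_{klmn}.
$$

Bounding a trace by $K$ times the operator norm and applying Lemma A1, we obtain

$$
\begin{aligned}
\operatorname{Var}[\tilde g'B\tilde g]&=2\operatorname{tr}(B\Sigma B\Sigma)+\sum_{k,l,m,n}B_{kl}B_{mn}\kappa_{klmn}\le(2C_2^2+C_4)L^2K,\\
\operatorname{Var}[\tilde g'B\mathbf 1]&=\mathbf 1'B\Sigma B\mathbf 1\le C_2L^2K.
\end{aligned}
$$

The denominator of (A2) thus has variance $O(1/K)$ and converges in probability to $h^*>0$. Slutsky's theorem completes the deterministic case.

**Random $(W,\varepsilon)$.** Let $G_K$ be the set of values of $(W,\varepsilon)$ for which (a) and (b) hold and $|h_K-h^*|+|v_K-v^*|+\rho_K\le\eta_K$. If $\eta_K\to0$ slowly enough, Assumption 1 gives $\Pr[(W,\varepsilon)\in G_K]\to1$. The deterministic case applies to every sequence of values chosen from the sets $G_K$. For each $t$, it follows that

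$$
\Pr\big[\sqrt K(\hat\beta-\beta)\le t\mid W,\varepsilon\big]\to\Phi\big(th^*/\sqrt{v^*}\big)
$$

uniformly over $G_K$, where $\Phi$ is the standard normal distribution function. Indeed, a failure of uniformity would supply a deterministic sequence along which convergence fails. Taking expectations proves the theorem. $\square$
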